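# Sharp Width Requirements for Low-Rank Targets in Normalization-Only Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a low-rank layer need fewer frozen features than a general one when only normalization parameters are trained? We study the construction in which two frozen layers reproduce the weights of one $n\times d$ target layer. For generic targets, $n(d-1)+1$ features are known to suffice. For generic targets of rank $r$, we show that the minimum over all feature choices is exactly $d(n-t)-s$, where $n-1=tr+s$ and $0\le s<r$. Thus about a fraction $1/r$ of the features can be dropped, and permuting output neurons saves nothing further. If the inputs can also be permuted and positively rescaled, as between ReLU layers, the minimum falls to $(1-1/r)^2nd+O(n\log d+d)$ for $r\ge3$. For $r=2$, it falls to within one of $n+d-1$. Output permutations do help with approximation. Consider isotropic random targets of fixed rank, output scales that differ by subpolynomial factors, and $\rho nd$ features with fixed $0<\rho<1-1/r$. As $n,d\to\infty$, the optimal relative error is $n^{-1/(r(1-\rho)-1)+o(1)}$. All our constructions have perfectly conditioned feature matrices.

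## 1 Introduction

How much can frozen features gain from the knowledge that a target has low rank? Training only the normalization parameters of a frozen network is surprisingly effective (Frankle et al., 2021), but the known guarantees for two frozen layers require about one feature per target weight (Giannou et al., 2023; Burkholz, 2024).

The paper *Random Features for Normalization Layers* (Anonymous) introduces perfectly conditioned features and asks whether target structure, combined with neuron permutations, can reduce this requirement. It names sparsity and low rank as candidates. Its width reductions concern sparse targets. For low-rank targets, it reports experiments in which greedy permutations help little. It concludes that, without task knowledge, one cannot improve on training a subset of the original weights.

We determine how far the width can be reduced for low-rank targets. The relevant resource turns out to be the scales of the neurons. There are only $n$ output scales, yet choosing them well makes about $nd/r$ features unnecessary.

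### 1.1 Contributions

1. We find the exact width requirement for generic rank-$r$ targets (Theorem 2.1). It is attained by a specific subset of the *Ortho cond* features of Anonymous. Gaussian features and weight masks gain nothing from low rank (Proposition 2.2).
2. We show that the rescaling symmetry of ReLU networks, combined with input permutations, lowers the requirement again. We determine it up to $O(n\log d+d)$ for $r\ge3$, where it stays quadratic, and up to one feature for $r=2$, where it becomes linear (Theorems 3.1 and 3.2).
3. For isotropic random targets of fixed rank and output scales of subpolynomial range, we find the optimal error exponent that output permutations achieve below the first threshold (Theorem 4.1).

These are results about expressiveness. The lower bounds concern the layerwise matching of weight matrices, and the upper bounds do not assert that gradient descent finds the parameters.

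### 1.2 Related work

**Expressiveness of normalization layers.** The width $n(d-1)+1$ is stated in Theorem 2.1 of Anonymous, which credits Giannou et al. (2023) and Burkholz (2024). Giannou et al. also reconstruct rank-$r$ layers at width linear in $r$, but with four frozen layers. We keep two and optimize over all features.

**Finetuning with frozen matrices.** VeRA (Kopiczko et al., 2024) uses the same parameterization for weight updates, so Theorem 2.1 also says when it can express a generic rank-$r$ update. RandLoRA (Albert et al., 2025) sums several such terms, and its error bound assumes that each term approximates a low-rank block well. Li et al. (2026) compute the dimension of the image of VeRA. The paper *Planeswalkers* (2026) describes the rank-one updates of VeRA with generic factors, which is related to Proposition 2.2. To our knowledge, the optimal widths and the error exponent below are new.

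**Tools.** The concavity argument for Theorem 2.1 is the monotonicity of Cartan characters (Bryant et al., 1991). Theorem 3.1 combines the projective second fundamental form (Griffiths & Harris, 1979), standard leading-term counting, and a special case of an inequality of Birnbaum et al. (1947). Its construction adapts the Gale-duality argument for Radon partitions (see Matoušek, 2002). We prove the versions we need. For Theorem 4.1, we cite a matching theorem of Kahn (1996).

## 2 Expressiveness for low-rank targets

**Background and notation.** We write $(d,m,n)$ for the widths $(c_0,c_1,c_2)$ of Anonymous. Frozen matrices $W^{(1)}\in\mathbb R^{m\times d}$ and $W^{(2)}\in\mathbb R^{n\times m}$ define $m$ rank-one features, which span the *feature space*

$$L=\{W^{(2)}\operatorname{diag}(\gamma)W^{(1)}:\gamma\in\mathbb R^m\}\subset\mathbb R^{n\times d}.$$

The student computes $DX$, where $X\in L$ and the diagonal matrix $D$ holds the output scales. Normalization statistics are absorbed into the scales. Allowing a permutation $P$ of the target neurons, the smallest error for a target $W$ is

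$$\mathcal L_1(W)=\inf_{P,D,X}\|PW-DX\|_F.$$

Our lower bounds hold for every linear subspace $L$.

A rank-$r$ target is $W=UV^T$ with $U\in\mathbb R^{n\times r}$, $V\in\mathbb R^{d\times r}$ and $1\le r\le\min(n,d)$. "Almost every" and "generic" refer to Lebesgue measure on $(U,V)$.

*Ortho cond features* are products $p_aq_j^T$, where $(p_a)$ and $(q_j)$ are orthonormal bases of $\mathbb R^n$ and $\mathbb R^d$. Any subset of them is orthonormal, so its feature matrix has condition number one.

**Theorem 2.1 (Width requirement for rank $r$).** *Write $n-1=tr+s$ with integers $t\ge0$ and $0\le s<r$, and set*

$$m_r=d(n-t)-s.$$

*(a) If $\dim L<m_r$, then $\mathcal L_1(W)>0$ for almost every rank-$r$ target.*

*(b) Let $(p_a)$ be Haar distributed and $(q_j)$ be fixed. Delete the features $p_aq_j^T$ with $a\le t$, and those with $a=t+1$ and $j\le s$. With probability one, the remaining $m_r$ features represent almost every rank-$r$ target exactly as $W=DX$.*

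*Proof outline.* The $n$ output scales can solve $n-1$ homogeneous linear equations. Making the rescaled target orthogonal to $p_a$ costs $r$ equations and saves $d$ features. A concavity argument shows that no exchange is better. The proof is in Appendix A.2.

At full rank, $m_r=n(d-1)+1$, and at rank one, $m_r=d$. For the $50\times50$ layers used by Anonymous, the requirement of $2451$ features becomes $2046$ at rank five and $1299$ at rank two.

**Standard features miss this saving.** It matters which features are removed.

**Proposition 2.2 (No gain for standard features).** *Suppose that $(W^{(1)},W^{(2)})$ has a density and $m\le n(d-1)$. Then every fixed target without zero rows has $\mathcal L_1(W)>0$ almost surely. If $L$ is instead a weight mask with a missing entry, then $\mathcal L_1(W)>0$ for every target without zero entries.*

For low-rank targets, suitable Ortho cond features therefore outperform every subset of the original weights.

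## 3 Rescaling invariance

A ReLU commutes with permutations and positive rescalings (Neyshabur et al., 2015). The preceding student layer can thus deliver its outputs permuted and rescaled, without additional parameters. This leads to the error

$$\mathcal L_2(W)=\inf_{P,Q,D,E,X}\|PWQ-DXE\|_F,$$

where $Q$ is a permutation and $E$ is positive diagonal.

**Theorem 3.1 (Width requirement with rescaling).** *Let $r\ge3$.*

*(a) If $\dim L<(1-1/r)^2nd-n-2d$, then $\mathcal L_2(W)>0$ for almost every rank-$r$ target. This remains true if $E$ may have arbitrary signs.*

*(b) There is a set of at most*

$$\big((1-1/r)n+1\big)\big((1-1/r)d+2+\log_2d\big)$$

*Ortho cond features that represents almost every rank-$r$ target exactly as $WQ=DXE$.*

*Proof outline.* For (a), we differentiate a family of represented targets twice. Each output $i$ and input $j$ receives an integer, $h_i$ or $h_j$, with average essentially at most one on each side. Every pair with $h_i+h_j<r$ forces a new direction in the feature space, up to $n+d$ exceptions. A tail bound for two independent variables counts these pairs. For (b), input permutations supply the signs that positive scales cannot. The proof is in Appendix A.4.

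**Rank two is exceptional.** The tail bound is the larger of $2/r-1/r^2$ and $1/(r-1)$. The second term wins only at $r=2$, where it equals one and the quadratic lower bound disappears. This reflects a real change.

**Theorem 3.2 (Linear width for rank two).** *There are $n+d-1$ Ortho cond features that represent almost every rank-two target exactly as $WQ=DXE$. If $\dim L<n+d-2$, then $\mathcal L_2(W)>0$ for almost every rank-two target.*

For $50\times50$ layers of rank two, $99$ features now suffice. The savings are available simultaneously in all layers after the first.

**Corollary 3.3 (Deep targets).** *Consider a fully connected ReLU network whose weight matrices have prescribed ranks of at least two. Replace each weight matrix by two frozen layers with linear intermediate neurons. Use the features of Theorem 2.1 for the first matrix and those of Theorem 3.1 or 3.2 for the others. For almost all target factors and all biases, the normalization scales and shifts can be chosen so that both networks compute the same function.*

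## 4 Permutation invariance

Output permutations do not lower the exact width requirement. Can they reduce the error below it?

Let $W=UV^T$, where the rows of $U$ are independent and uniform on the unit sphere of $\mathbb R^r$. Let $V$ be an independent Haar distributed matrix with orthonormal columns. Then $\|W\|_F^2=n$. Define the relative error

$$\varepsilon_\kappa(W)=n^{-1/2}\inf_{P,D,X}\|PW-DX\|_F,$$

where $D$ is invertible and $\max_i|D_{ii}|\le\kappa\min_i|D_{ii}|$.

**Theorem 4.1 (Optimal error exponent).** *Fix $r\ge2$, $0<\rho<1-1/r$ and $\eta>0$, and set*

$$\alpha=\frac1{r(1-\rho)-1}.$$

*The following hold with probability tending to one as $n,d\to\infty$.*

*(a) If $L$ is independent of $W$, $\dim L\le\rho nd$ and $\kappa=n^{o(1)}$, then $\varepsilon_\kappa(W)\ge n^{-\alpha-\eta}$. If $\kappa$ is constant and permutations are disallowed, the error is at least a positive constant depending on $r,\rho,\kappa$.*

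*(b) There are a constant $\kappa$ and a deterministic set of at most $\rho nd$ Ortho cond features for which $\varepsilon_\kappa(W)\le n^{-\alpha+\eta}$.*

*Proof outline.* The lower bound compares the volume of approximable targets with the $n!$ permutations. The upper bound partitions most target neurons into tuples that nearly fit one small feature block. The proof is in Appendix A.6.

With bounded scales, permutations thus turn a constant error into a polynomially small one. The exponent tends to $1/(r-1)$ as $\rho\to0$. It diverges at $\rho=1-1/r$, the threshold of Theorem 2.1.

## 5 Discussion

Low rank permits substantial savings with perfectly conditioned features. For exact reconstruction at rank three or more, however, no choice of features escapes quadratic width, even with all permutations and rescalings.

Two limitations remain. We do not know whether Theorem 4.1(a) holds for unrestricted scales. Also, perfect conditioning concerns the regression for $\gamma$ once the other parameters are fixed. We do not analyze the joint optimization over scales and permutations.

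## A Appendix

### A.1 Removing limits, signs and permutations

The following lemma is a form of the fact that a torus orbit closure consists of finitely many orbits (Fulton, 1993). The sets of targets to which we apply it are semialgebraic, hence measurable.

**Lemma A.1.** *Let $\mathcal G$ be the group of positive row scalings. For every $L$, there are finitely many subspaces $L_1,\dots,L_N$ of dimension $\dim L$ such that every $W$ with $\mathcal L_1(W)=0$ lies in $gL_i$ for some $g\in\mathcal G$ and some $i$. The same holds for $\mathcal L_2$, even with signed $E$, if $\mathcal G$ consists of positive row and column scalings.*

*Proof.* Perturbing the scales, we may take them to be nonzero. Their signs and the permutations produce finitely many copies of $L$. It therefore suffices to treat $W=\lim g_kX_k$ with $g_k\in\mathcal G$ and $X_k\in L$. Along a subsequence, $g_kL$ converges in the Grassmannian to a subspace $L'$ containing $W$.

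Let $(\pi_I)$ be the Plücker coordinates of $L$. Those of $gL$ are $\pi_Ie^{\langle w_I,\tau\rangle}$, where $\tau$ lists the logarithms of the scales and the vectors $w_I$ are fixed. Along a further subsequence, and with normalizing constants $\sigma_k$,

$$\pi_Ie^{\langle w_I,\tau_k\rangle+\sigma_k}\longrightarrow\pi'_I,$$

where $\pi'$ is a Plücker vector of $L'$. Let $F$ be its support. The vector $(\log(\pi'_I/\pi_I))_{I\in F}$ belongs to the image of the linear map $(\tau,\sigma)\mapsto(\langle w_I,\tau\rangle+\sigma)_{I\in F}$, because this image is closed. Hence, for some $g\in\mathcal G$, the Plücker vector of $g^{-1}L'$ is proportional to $\pi\mathbf 1_F$. There are finitely many choices of $F$. ∎

### A.2 Proof of Theorem 2.1

**Part (a).** Suppose that $\mathcal L_1(UV^T)=0$ on a set of positive measure. By Lemma A.1, we may replace $L$ by a subspace of equal dimension such that, on a set of positive measure, $DUV^T\in L$ for some positive diagonal $D$.

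Let $K=L^\perp$. For $V\in\mathbb R^{d\times k}$, write $KV=\{AV:A\in K\}$, and let $f(k)$ be the largest possible dimension of $KV$. This dimension is attained for almost every $V$. We have $f(0)=0$ and $f(d)=\dim K$. For generic $v_1,\dots,v_{k+1}$ with $1\le k<d$,

$$f(k+1)-f(k)=\dim\{Av_{k+1}:A\in K,\ Av_1=\dots=Av_k=0\}.$$

Dropping the condition $Av_k=0$ enlarges this space to one of dimension $f(k)-f(k-1)$. So the increments of $f$ are nonincreasing integers.

Since $\langle A,DUV^T\rangle=\langle AV,DU\rangle$, the condition $DUV^T\in L$ means $DU\in(KV)^\perp$. By Fubini's theorem, there is a $V$ with $\dim KV=f(r)$ for which this is solvable for a set of $U$ of positive measure. We may normalize $D_{11}=1$. These $U$ then lie in the smooth image of a manifold of dimension $(n-1)+nr-f(r)$. Thus $f(r)\le n-1$.

It follows that the $r$-th and all later increments of $f$ are at most $\lfloor(n-1)/r\rfloor=t$. Therefore

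$$\dim K\le n-1+(d-r)t=dt+s,$$

which gives $\dim L\ge m_r$.

**Part (b).** We seek an invertible $\Lambda=\operatorname{diag}(\lambda)$ with $\Lambda UV^T\in L$, and then take $D=\Lambda^{-1}$. It suffices that

$$p_a^T\Lambda U=0\quad(a\le t),\qquad p_{t+1}^T\Lambda UV^Tq_j=0\quad(j\le s).\tag{1}$$

These are $tr+s=n-1$ homogeneous linear equations for $\lambda\in\mathbb R^n$. Their solutions are unchanged by applying Gram–Schmidt to $p_1,\dots,p_{t+1}$. We may therefore take the $p_a$ to be independent Gaussian vectors.

The signed maximal minors of the system form a solution. We show that each minor is a nonzero polynomial in $(p,U,V)$. For $V=[q_1,\dots,q_r]$, the equations read $\sum_i(p_a)_iU_{ik}\lambda_i=0$ for $n-1$ distinct pairs $(a,k)$. Given an index $i_0$, assign the other indices $i$ bijectively to these pairs $(a_i,k_i)$. Set $(p_a)_i=\mathbf 1[a=a_i]$ and $U_{ik}=\mathbf 1[k=k_i]$. The minor that omits $i_0$ is then $\pm1$.

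Hence all minors are nonzero almost everywhere, and Fubini's theorem completes the proof. ∎

The first group of equations in (1) gives a fact that we will reuse.

**Lemma A.2.** *For almost every subspace $S\subset\mathbb R^n$ of codimension $\lfloor(n-1)/r\rfloor$, and almost every $U\in\mathbb R^{n\times r}$, there is an invertible diagonal $\Lambda$ such that the columns of $\Lambda U$ lie in $S$.*

### A.3 Proof of Proposition 2.2

Fix $P$. The matrices $\Lambda PW$, with $\Lambda$ diagonal, form an $n$-dimensional space $\mathcal R$. Rank-one matrices span $\mathbb R^{n\times d}$, so the pairs $(u,v)$ with $uv^T$ in a given proper subspace form a null set. Add the features to $\mathcal R$ one at a time. Since $n+m\le nd$, we obtain $L\cap\mathcal R=\{0\}$ almost surely.

Suppose that $D_kX_k\to PW$. Then $D_k$ is eventually invertible. Along a subsequence, $D_k^{-1}/\|D_k^{-1}\|$ converges to some $\Lambda\ne0$. Hence $X_k/\|D_k^{-1}\|\to\Lambda PW$, a nonzero element of $L\cap\mathcal R$. This is a contradiction. There are finitely many $P$, so the first claim follows.

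For a mask, every $DX$ vanishes at the missing entry, while $PW$ does not. ∎

### A.4 Proof of Theorem 3.1

**Part (a).** Suppose that $\mathcal L_2$ vanishes on a set of positive measure. By Lemma A.1, we may assume that positive row scalings of the two factors carry

$$\mathcal Z=\{(U,V):UV^T\in L\}$$

onto a set of positive measure.

*Step 1: A large tangent space.* The real algebraic set $\mathcal Z$ is a finite union of smooth manifolds. For one of them, the map $(D,E,U,V)\mapsto(DU,EV)$ has an image of positive measure. By Sard's theorem, its differential is onto somewhere. So this manifold has a point $(U,V)$ whose tangent space $\mathcal T$ satisfies

$$\mathcal T+\{(\dot DU,\dot EV):\dot D,\dot E\text{ diagonal}\}=\mathbb R^{n\times r}\times\mathbb R^{d\times r}.$$

In particular, $\operatorname{codim}\mathcal T\le n+d$. The projections of $\mathcal T$ to the two factors have codimensions at most $n$ and $d$, respectively.

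*Step 2: Second derivatives.* Let $\mathcal N=\{AV^T+UB^T:A\in\mathbb R^{n\times r},B\in\mathbb R^{d\times r}\}$. Differentiating along curves in the manifold gives

$$\dot UV^T+U\dot V^T\in L,\qquad \ddot UV^T+2\dot U\dot V^T+U\ddot V^T\in L.$$

By the first relation, $L\cap\mathcal N$ has codimension at most $n+d$ in $\mathcal N$. Thus

$$\dim(L+\mathcal N)\le\dim L+n+d.\tag{2}$$

By the second, $\dot U\dot V^T\in L+\mathcal N$ for every $(\dot U,\dot V)\in\mathcal T$.

Regard $x\in\mathcal T$ as a list of vectors $x_a\in\mathbb R^r$, indexed by the disjoint union of the $n$ outputs and $d$ inputs. By polarization, for all $x,y\in\mathcal T$, the space $L+\mathcal N$ contains the matrix

$$Z(x,y)_{kl}=\langle x_k,y_l\rangle+\langle y_k,x_l\rangle,$$

where $k$ is an output and $l$ is an input.

*Step 3: Choosing an order.* Given an ordering of the $n+d$ indices, define

$$H_a=\{x_a:x\in\mathcal T,\ x_b=0\text{ for all }b\text{ before }a\},\qquad h_a=r-\dim H_a.$$

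Then $\sum_ah_a=\operatorname{codim}\mathcal T\le n+d$. By Step 1, the sum over outputs is at most $n$ when outputs come first. The sum over inputs is at most $d$ when inputs come first.

Pass from outputs-first to inputs-first by swapping an adjacent output and input at each step. A swap changes only the two corresponding values of $h$. Stop at the first ordering whose input sum is at most $d$. Either this is the initial ordering, or the preceding one had output sum less than $n$. In both cases,

$$\sum_{\text{inputs }j}h_j\le d,\qquad\sum_{\text{outputs }i\ne i_0}h_i\le n\tag{3}$$

for some output $i_0$. Fix this ordering.

*Step 4: Independent directions.* Call an output–input pair $(i,j)$ *active* if $h_i+h_j<r$. Then $\dim H_i+\dim H_j>r$, so $H_i$ and $H_j$ are not orthogonal. Choose $x,y\in\mathcal T$ that vanish before $i$ and before $j$, respectively, with $\langle x_i,y_j\rangle\ne0$.

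Give the entry $(k,l)$ the weight $\operatorname{pos}(k)+\operatorname{pos}(l)$, where pos denotes position in the ordering. The first term of $Z(x,y)_{kl}$ vanishes unless $k\succeq i$ and $l\succeq j$. The second vanishes unless $k\succ j$ and $l\succ i$, with strict inequalities because inputs and outputs are distinct. Thus $(i,j)$ is the unique nonzero entry of least weight in $Z(x,y)$.

Matrices with distinct such entries are linearly independent: in a nontrivial combination, a leading entry of least weight cannot cancel. Therefore $\dim(L+\mathcal N)$ is at least the number of active pairs.

*Step 5: Counting.* Replace $h_{i_0}$ by zero, which affects at most $d$ pairs. Let $\xi$ and $\zeta$ be the values of $h$ at an independent uniform output and input. By (3), they take values in $\{0,\dots,r\}$ and have means at most one.

Every such law is a mixture of $\delta_0$ and the laws

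$$\nu_k=(1-1/k)\delta_0+(1/k)\delta_k,\qquad1\le k\le r,$$

where $\nu_k$ has weight $k$ times the probability of $k$. Since $\nu_1$ dominates $\delta_0$, it suffices to bound $\mathbb P(\xi+\zeta\ge r)$ for a pair of laws $\nu_k,\nu_l$.

- If $k,l<r$, the probability is $\mathbf 1[k+l\ge r]/(kl)\le1/(r-1)$.
- If exactly one of $k,l$ equals $r$, it is $1/r$.
- If $k=l=r$, it is $2/r-1/r^2$.

For $r\ge3$, the last value is largest, because $r^2-3r+1\ge0$. Hence at least $(1-1/r)^2nd-d$ pairs are active. With (2), we obtain $\dim L\ge(1-1/r)^2nd-n-2d$.

**Part (b).** Choose $S$ from Lemma A.2, so that $\dim S\le(1-1/r)n+1$. We construct a subspace $T\subset\mathbb R^d$ such that, for almost every $V$, permuting and positively rescaling its rows puts its columns in $T$. Products of orthonormal bases of $S$ and $T$ then give the required features.

Fix $z\in\mathbb R^r\setminus\{0\}$ and a sign vector $\beta\in\{\pm1\}^r$ with $\lceil r/2\rceil$ positive entries. Let $v_1,\dots,v_d$ be the rows of $V$. Almost everywhere, any $r$ of the vectors $z,v_1,\dots,v_d$ are independent.

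*Claim.* Among any $r+1$ rows, we can select and order $r$ such that

$$\sum_{k=1}^r\beta_k\lambda_kv_{j_k}\in\{z,-z\}\quad\text{with all }\lambda_k>0.\tag{4}$$

To see this, consider the solutions $\mu\in\mathbb R^{r+1}$ of $\sum_j\mu_jv_j=z$ for these rows. They form a line. By general position, its direction has no zero coordinate, and no two coordinates of $\mu$ vanish simultaneously. Along the line, the number of positive coordinates moves in unit steps from some $c$ to $r+1-c$. Some step therefore lies between $k$ and $k+1$ with $k\le(r+1)/2\le k+1$.

At that step, one coordinate is zero, $k$ are positive and $r-k$ are negative, with $k\in\{\lfloor r/2\rfloor,\lceil r/2\rceil\}$. Negating $\mu$ if necessary proves the claim.

Set $g=\lfloor(d-1)/r\rfloor$. Applying the claim repeatedly yields $g$ disjoint blocks of rows that satisfy (4).

To define $T$, reserve $g$ blocks of $r$ coordinates. Divide these blocks into groups of sizes $1,2,4,\dots$, with one final group for the remainder. There are at most $1+\log_2d$ groups, and every integer from $0$ to $g$ is a sum of distinct groups' sizes. Let $T$ consist of the vectors whose $\beta$-signed block sums agree within each group. Then

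$$\dim T\le d-g+1+\log_2d\le(1-1/r)d+2+\log_2d.$$

Given $V$, place the blocks with sum $z$ into groups whose sizes add up to their number. Place those with sum $-z$ into the other groups. After rescaling by the $\lambda_k$, every column lies in $T$. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 3.3

**Theorem 3.2.** Fix $\sigma\in\{\pm1\}^d$ with $\lfloor d/2\rfloor$ positive entries, and let

$$L=\{x\sigma^T+\mathbf 1y^T:x\in\mathbb R^n,\ y\in\mathbb R^d\}.$$

Choose bases with $p_1\propto\mathbf 1$ and $q_1\propto\sigma$. Then $L$ is spanned by the $n+d-1$ features $p_aq_j^T$ with $a=1$ or $j=1$.

Almost everywhere, the rows $u_i,v_j\in\mathbb R^2$ are nonzero and the $v_j$ are pairwise nonparallel. Rotate a unit vector $z$ by half a turn. The number of positive values $b_j=\langle v_j,z\rangle$ moves in unit steps from some $c$ to $d-c$. It thus equals $\lfloor d/2\rfloor$ on an open arc. Choose $z$ in this arc such that all $b_j$ and all $a_i=\langle u_i,z^\perp\rangle$ are nonzero. Permute the inputs so that $\operatorname{sign}b_j=\sigma_j$. Then

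$$W_{ij}=a_i\left(\frac{\langle u_i,z\rangle}{a_i}\,\sigma_j+\frac{\langle v_j,z^\perp\rangle}{|b_j|}\right)|b_j|,$$

which is the required representation.

For the lower bound, apply Lemma A.1 and normalize one row scale and one column scale to one. The targets with zero error lie in a semialgebraic set of dimension at most $\dim L+n+d-2$. Rank-two matrices form a manifold of dimension $2(n+d)-4$, onto which full-rank factors map by a submersion. Positive measure therefore requires $\dim L\ge n+d-2$. ∎

**Corollary 3.3.** Almost everywhere, every row permutation of each target matrix is representable by its block. Row rescalings can be absorbed into $D$.

Proceed from the last layer to the first. If the current matrix satisfies $WQ=DXE$, then $Wh=DX(EQ^Th)$. The preceding block must therefore output $EQ^Th$ in place of $h=\operatorname{ReLU}(W'h'+b')$. Since

$$EQ^Th=\operatorname{ReLU}(EQ^TW'h'+EQ^Tb'),$$

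this only permutes and rescales the rows of its target and changes its shift. The first block requires no transformation of its inputs. ∎

### A.6 Proof of Theorem 4.1

**Part (a).** Condition on $L$, and let $\Pi$ be the orthogonal projector onto it. Choose a small $\delta>0$ such that $\rho'=(\rho+\delta)/(1-\delta)$ satisfies

$$(\alpha+\eta)\big(r(1-\rho')-1\big)>1.\tag{5}$$

*Step 1: Restricting to the row space.* Define an operator $R$ on $\mathbb R^{n\times r}$ by $\langle Y,RY\rangle=\|\Pi(YV^T)\|_F^2$. Then $0\preceq R\preceq I$. Its trace is the sum of $v^T\Sigma v$ over the columns $v$ of $V$, where

$$v^T\Sigma v=\sum_{i=1}^n\|\Pi(e_iv^T)\|_F^2.$$

We have $0\preceq\Sigma\preceq nI$ and $\operatorname{tr}\Sigma=\dim L$. For a uniform unit vector $v$, the quadratic form has mean at most $\rho n$ and variance at most $2n^2/d$. Hence $\operatorname{tr}R\le(\rho+\delta)nr$ with probability $1-o(1)$. Fix such a $V$.

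Let $F$ be spanned by the eigenvectors of $R$ with eigenvalue greater than $1-\delta$. Then $k=\dim F\le\rho'nr$, and

$$\operatorname{dist}(YV^T,L)^2=\langle Y,(I-R)Y\rangle\ge\delta\operatorname{dist}(Y,F)^2.$$

Suppose that $\|W-DX\|_F\le\epsilon\sqrt n$. Rescale $D$ and $X$ so that $\Lambda=D^{-1}$ has entries $1\le|\lambda_i|\le\kappa$. Then

$$\operatorname{dist}(\Lambda U,F)\le\tau\sqrt n,\qquad\tau=\kappa\epsilon/\sqrt\delta.$$

Let $\mathcal B$ be the set of $U$ that admit such a $\Lambda$. Our choices of $\epsilon$ will ensure $\tau\le1$.

*Step 2: Volume.* For $U\in\mathcal B$, increasing each $|\lambda_i|$ by at most $\tau$ keeps $\Lambda U$ in

$$\mathcal C=\{Y:\|Y\|_F\le2\kappa\sqrt n,\ \operatorname{dist}(Y,F)\le2\tau\sqrt n\}.$$

Let $\omega$ be the area of the unit sphere in $\mathbb R^r$. Polar coordinates with a signed radius in each row give

$$\operatorname{vol}\mathcal C=(\omega/2)^n\,\mathbb E_U\!\int_{\mathbb R^n}\mathbf 1[\Lambda U\in\mathcal C]\prod_i|\lambda_i|^{r-1}\,d\lambda\ \ge\ (\omega\tau/2)^n\,\mathbb P(\mathcal B).$$

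In any dimension, a ball of radius $\sqrt n$ has volume at most $e^{\pi n}$, because $\int e^{-\pi\|x\|^2}dx=1$. Splitting into $F$ and $F^\perp$ gives $\operatorname{vol}\mathcal C\le e^{2\pi n}(2\kappa)^k(2\tau)^{nr-k}$. Consequently,

$$\mathbb P(\mathcal B)\le\big(C_r\,\kappa^r\,\tau^{\,r(1-\rho')-1}\big)^n.$$

For constant $\kappa$ and a small constant $\epsilon$, this tends to zero, which proves the claim without permutations. With permutations, multiply the bound by $n!\le n^n$. For $\epsilon=n^{-\alpha-\eta}$ and $\kappa=n^{o(1)}$, the result still tends to zero by (5).

**Part (b).** We use the following theorem of Kahn (1996). For every $b$ and $\epsilon>0$, there is a $\delta>0$ with the following property. Suppose that the edges of a $b$-uniform hypergraph have nonnegative weights, with total weight at most one at each vertex and at most $\delta$ at each pair of vertices. Then there is a matching whose size is at least $1-\epsilon$ times the total edge weight.

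*Step 1: Parameters.* For a large fixed integer $k$, set

$$h=kr+1,\qquad\ell=h-k,\qquad b=\lfloor\ell/\rho\rfloor+1.$$

As $k\to\infty$, we have $h/b\to\rho r/(r-1)<1$, and so $\frac{b-1}{(b-h)(r-1)}\to\alpha$. We can thus fix $k$ and $\beta>0$ with

$$h<b,\qquad\beta<\frac{b-1}{b-h},\qquad\frac\beta{r-1}>\alpha-\eta.$$

Constants below do not depend on $n$ or $d$.

*Step 2: A feature block.* Fix a generic $G\in\mathbb R^{b\times\ell}$ with rows $g_a$. For $A\in\mathbb R^{\ell\times r}$, put $y_a(A)=A^Tg_a/\|A^Tg_a\|$.

For each $J\subset[b]$ of size $h$, the column space of the corresponding rows of $G$ is a generic subspace of $\mathbb R^h$ of codimension $k=(h-1)/r$. By Lemma A.2, the map $y_J=(y_a)_{a\in J}$ reaches almost every tuple of directions, up to signs. By Sard's theorem, its differential is onto somewhere. This rank condition is the nonvanishing of some polynomial in $A$, so it holds almost everywhere.

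Choose a closed ball on which all these differentials are onto and all $A^Tg_a$ are nonzero. Draw $A$ uniformly from the ball, and multiply it on the right by an independent Haar orthogonal matrix. Then each $y_a(A)$ is uniform on the sphere. The norms $\|A^Tg_a\|$ lie between positive constants. Each $y_J(A)$ with $|J|\le h$ has a bounded density, since it arises from a submersion on a compact set followed by a rotation.

Set $\theta=n^{-\beta/(r-1)}$. Partition the sphere into the Voronoi cells of a maximal $\theta$-separated set. Each cell has diameter at most $2\theta$ and measure at least $cn^{-\beta}$. Spread the law of $(y_1(A),\dots,y_b(A))$ uniformly within each product of cells. Let $f$ be the resulting density with respect to the uniform product probability measure. Its marginal densities satisfy

$$f_{\{a\}}=1,\qquad\|f_J\|_\infty\le Cn^{\beta(|J|-h)_+}.\tag{6}$$

Indeed, the probability of a product of cells is bounded using any $\min(|J|,h)$ of its coordinates.

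*Step 3: Matching the target rows.* Give each ordered tuple $I$ of $b$ distinct rows of $U$ the weight

$$w(I)=\frac{f(u_I)}{b(n-1)\cdots(n-b+1)}.$$

Let $\deg(i)$ be the total weight of tuples containing $i$, and let $\deg(i,i')$ be that of tuples containing both rows. Then $\mathbb E\deg(i)=1$.

Suppose that $I$ and $I'$ share exactly $j\ge1$ rows. Conditioning on the shared rows and using (6) gives

$$\mathbb E[f(u_I)f(u_{I'})]\le Cn^{\beta(j-h)_+},$$

and the expectation is exactly one for $j=1$. Among pairs of tuples containing $i$, a fraction $O(n^{1-j})$ share $j$ rows. Therefore

$$\operatorname{Var}\deg(i)+\sum_{i'\ne i}\mathbb E\deg(i,i')^2\le\zeta:=C'\sum_{j=2}^bn^{1-j+\beta(j-h)_+}.$$

We have $\zeta\to0$, because $(j-h)/(j-1)\le(b-h)/(b-1)$.

Call $i$ bad if $\deg(i)>1+\zeta^{1/4}$ or some $\deg(i,i')>\zeta^{1/4}$. This has probability $O(\zeta^{1/2})$. By Cauchy–Schwarz, the expected weight of tuples containing a bad row is $o(n)$. The total weight $b^{-1}\sum_i\deg(i)$ differs from $n/b$ by $o(n)$ in expectation.

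Delete the tuples containing a bad row, and divide the remaining weights by $1+\zeta^{1/4}$. Merge tuples with the same underlying set by adding their weights. With probability $1-o(1)$, Kahn's theorem now gives $(1-o(1))n/b$ disjoint tuples of positive weight.

*Step 4: Reconstruction.* Fix $\delta>0$ with $\ell/b+2\delta\le\rho$, and set $N=\lfloor(1-\delta)n/b\rfloor$. Let $S\subset\mathbb R^n$ be the direct sum of $N$ copies of the column space of $G$ and a full coordinate space on the remaining rows. For large $n$,

$$\dim S\le n\ell/b+\delta n+b\le\rho n.$$

Let $L$ consist of all matrices with columns in $S$. It is spanned by at most $\rho nd$ Ortho cond features.

Permute $N$ matched tuples into the $N$ blocks. For each tuple $(i_1,\dots,i_b)$, positive weight provides an $A$ from Step 2 with $\|y_a(A)-u_{i_a}\|\le2\theta$ for all $a$. On this block, take $X=GAV^T$ and $D_{aa}=1/\|A^Tg_a\|$. Copy the remaining target rows with scale one.

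All scales lie between positive constants, and every row has error at most $2\theta$. For large $n$, the relative error is therefore at most $2\theta\le n^{-\alpha+\eta}$. ∎
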